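# A SHORT PROOF OF THE CHI-SQUARE LIMIT FOR EMPIRICAL LIKELIHOOD IN DENSITY DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Song (2011) stated four theorems on the chi-square limit of the empirical likelihood ratio for a density in the errors-in-variables model. We give a short proof that neither expands a Lagrange multiplier nor quotes a limit theorem for the deconvolution estimator. It rests on one lower bound for the variance, obtained from Fatou's lemma for ordinary smooth errors and from Jensen's inequality for super smooth errors. Song's Theorem 3 is proved as stated. The other three are false as printed, and are proved under added conditions no stronger than those used tacitly in the original argument. For ordinary smooth errors, the observed density must be positive at the point and the bandwidth must satisfy $nh\to\infty$. For the undersmoothed interval with super smooth errors of order at most one, we assume $\log(1/h)=o(\log n)$.

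*Keywords and phrases:* Deconvolution kernel; Empirical likelihood; Jensen's inequality; Wilks' theorem.

*AMS Classification:* 62G07, 62G20

## 1 Introduction

When a quantity $X$ is recorded with noise, its density $f_X$ has to be recovered indirectly. In the errors-in-variables model one observes independent copies $Y_1,\dots,Y_n$ of

$$Y=X+u, \tag{1.1}$$

where the error $u$ is independent of $X$ and has a known law. Given a kernel $K$ and a bandwidth $h=h_n$, put

$$\psi(t)=\frac{\phi_K(ht)}{\phi_u(t)},\qquad g(y)=\frac1{2\pi}\int e^{-ity}\psi(t)\,dt,\qquad W_j=g(x-Y_j). \tag{1.2}$$

The average of the $W_j$ is the deconvolution kernel estimator of $f_X(x)$ (Stefanski and Carroll, 1990). The error is called ordinary smooth if $\phi_u$ decays like a power, and super smooth if it decays exponentially.

Following Owen (1988) and Chen (1996), Song (2011) applied empirical likelihood to the $W_j$. Each of his four proofs expands the Lagrange multiplier and then appeals to the asymptotic normality results of Fan (1991). The expansion can now be replaced by general results, such as those of Hjort, McKeague and Van Keilegom (2009) or the deterministic bounds of Peng and Schick (2013). Duchi, Glynn and Namkoong (2021) and Namkoong (2026) avoid the multiplier by working with the weights. Our Lemma 3.1 is an explicit scalar version of their device, and we claim no novelty for its idea.

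These general results leave one to show that the sum is asymptotically normal and that no summand dominates. In deconvolution, that is where the difficulty lies. Fan (1991) handled it through pointwise estimates of the kernel; see also Fan and Liu (1997). For more special kernels and super smooth errors, van Es and Uh (2004, 2005) found the exact asymptotic variance by trigonometric approximation, and observed a change of behavior at order one.

We need much less than such asymptotics. Every $|W_j|$ is at most

$$B_n=\frac1{2\pi}\int|\psi(t)|\,dt, \tag{1.3}$$

so apart from the bias it suffices to prove $B_n^2=o(n\operatorname{Var}W_1)$. For ordinary smooth errors, we apply Fatou's lemma to the rescaled kernel used by Fan (1991). For super smooth errors, $g$ is an entire function, and its value at the single point $i$ bounds the variance from below, whatever the density of $Y$. This use of Jensen's inequality is classical in the theory of uncertainty principles (Havin and Jöricke, 1994), but we have not seen it applied to the present problem. That inequality and Lindeberg's central limit theorem are the only results quoted beyond elementary analysis and probability.

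Section 2 states the four theorems and compares their hypotheses with Song's. Section 3 states the lemmas behind them. Section 4 gives counterexamples to three of the printed statements and plays no part in the proofs, which are in Section 5.

We write $\phi$ for characteristic functions and $\Longrightarrow_d$ for convergence in distribution. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The density of $Y$ is always taken to be $f_Y(y)=Ef_X(y-u)$. For continuous $f_X$, it is lower semicontinuous by Fatou's lemma.

## 2 Empirical Likelihood Confidence Interval

Fix $x$, and let $K$ be a real kernel of order $r\ge2$, so that $\int K=1$ and $\int v^kK(v)\,dv=0$ for $1\le k<r$. Write $\mu_n=EW_1$, which is Song's $u(x)$, and $\delta_n=\operatorname{Var}W_1$. The log empirical likelihood ratio at $\theta$ is

$$l(\theta)=\inf\Big\{-2\sum_{j=1}^n\log(np_j):\ p_j>0,\ \sum p_j=1,\ \sum p_j(W_j-\theta)=0\Big\}, \tag{2.1}$$

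with $\inf\emptyset=\infty$. When the $W_j-\theta$ take both signs, this equals the usual expression in terms of the multiplier. The confidence interval consists of those $\theta$ for which $l(\theta)$ does not exceed the $1-\alpha$ quantile of $\chi_1^2$.

Under either list of assumptions below, $\phi_u$ is even and positive, $\psi$ is real, even and integrable, and $g$ is real.

### 2.1 Ordinary Smooth Case

We use the following parts of Song's assumptions.

(O1). The law of $u$ is symmetric.

(O2). $\phi_u$ has no zeros, and $t^\beta\phi_u(t)\to c_0\ne0$ as $t\to\infty$, for some $\beta\ge0$.

(O3). $\phi_K$ is even, and its first $r+2$ derivatives are bounded and integrable.

(O4). $\int|t|^\beta|\phi_K(t)|\,dt<\infty$.

(O5). $f_X$ is $r$ times continuously differentiable.

**Theorem 1.** *Assume (O1)–(O5) and $f_Y(x)>0$. If $h\to0$ and $nh\to\infty$, then $l(\mu_n)\Longrightarrow_d\chi_1^2$.*

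**Theorem 2.** *If in addition $nh^{2\beta+2r+1}\to0$, then $l(f_X(x))\Longrightarrow_d\chi_1^2$.*

Song's further conditions on $\phi_u'$, $\phi_K'$, $\int|t|^{2\beta}\phi_K^2$ and $\sup|f_X^{(r)}|$ are not needed. The condition $nh\to\infty$ follows from his condition $nh^{2\beta+1}\to\infty$, which appears in his Theorem 1 and is used, though not listed, in the proof of his Theorem 2.

Positivity is not listed by Song, but his variance formula degenerates without it. It holds whenever $u$ has a positive density. It also holds whenever $f_X(x)>0$. Indeed, $E(1-|u|/\varepsilon)_+$ is the integral of $\phi_u>0$ against a Fejér kernel, so $u$ gives mass to every neighborhood of $0$. Examples 1 and 2 show that neither condition can simply be deleted.

### 2.2 Super Smooth Case

Conditions (S1)–(S7) are Song's, with the misprinted limit in (S4) corrected.

(S1). The law of $u$ is symmetric.

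(S2). $\phi_u$ has no zeros, and $c_1\le|\phi_u(t)|\,t^{-\beta_0}\exp(t^\beta/\gamma)\le c_2$ for large $t$, where $\beta,\gamma,c_1,c_2>0$ and $\beta_0$ is real.

(S3). $\phi_K$ is even, vanishes outside $[-1,1]$ and has $r+2$ continuous derivatives. For some $c_3>0$ and $\eta\in(0,1)$, $\phi_K(t)\ge c_3(1-t)^{r+3}$ on $[1-\eta,1]$.

(S4). $\phi_K(t)=1+O(|t|^r)$ as $t\to0$.

(S5). $f_X$ is $r$ times continuously differentiable.

(S6). $\delta_n\to\infty$ and $\delta_n/n\to0$.

(S7). $\delta_n\to\infty$ and $nh^{2r}/\delta_n\to0$.

(S8). If $\beta\le1$, then $\log(1/h)=o(\log n)$.

**Theorem 3.** *Assume (S1)–(S6). Then $l(\mu_n)\Longrightarrow_d\chi_1^2$ for every fixed $x$.*

**Theorem 4.** *Assume (S1)–(S5), (S7) and (S8). Then $l(f_X(x))\Longrightarrow_d\chi_1^2$ for every fixed $x$.*

The added condition (S8) is void when $\beta>1$, in particular for normal errors. Song's proof of Theorem 4 relies on a normality result that he states, in his Lemma 3.2, for $h$ of order $(\log n)^{-1/\beta}$. All such bandwidths satisfy (S8). Example 3 shows that the theorem is false if (S8) is deleted.

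## 3 Normal Theory Based Approximation

We first compare $l(\theta)$ with the square of a self-normalized sum. For given $\theta$, put

$$z_j=W_j-\theta,\qquad S=\sum z_j,\qquad V=\sum z_j^2,\qquad T=S/\sqrt V.$$

**Lemma 3.1.** *(a) If all $1+\tau z_j$ are positive, then $l(\theta)\ge2\sum\log(1+\tau z_j)$.*

*(b) If $V>0$ and $\varepsilon:=|S|\max_j|z_j|/V\le1/2$, then $|l(\theta)-T^2|\le2\varepsilon T^2$.*

This leads to a criterion that serves for all four theorems.

**Lemma 3.2.** *Suppose that $\delta_n>0$ for large $n$, and that the constants $\theta_n$ satisfy*

$$\frac{B_n^2}{n\delta_n}\to0,\qquad \frac{n(\mu_n-\theta_n)^2}{\delta_n}\to0. \tag{3.1}$$

*Then $l(\theta_n)\Longrightarrow_d\chi_1^2$.*

The second condition in (3.1) is trivial for $\theta_n=\mu_n$. For $\theta_n=f_X(x)$ we use the familiar bias bound.

**Lemma 3.3.** *Under (O1)–(O5) or (S1)–(S5), $\mu_n-f_X(x)=O(h^r)$ as $h\to0$.*

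It remains to bound $\delta_n$ from below in the two cases.

**Lemma 3.4.** *Assume (O1)–(O5), $f_Y(x)>0$ and $h\to0$. Then $B_n\le Ch^{-\beta-1}$ and $\delta_n\ge ch^{-2\beta-1}$ for large $n$.*

**Lemma 3.5.** *Assume (S1)–(S5) and $h\to0$. Then $B_n$ grows faster than every power of $1/h$. For each $x$ there is an $m\ge0$, with $m=0$ if $\beta>1$, such that $\delta_n\ge ch^mB_n^2$ for large $n$.*

## 4 Counterexamples

Each example has $r=2$ and satisfies all the printed hypotheses of the theorems of Song (2011) named in its heading. In the first two, $K$ is an even, infinitely differentiable density supported in $[-1,1]$.

**Example 1 (Theorems 1 and 2 without positivity).** Take $u=0$, which (O2) admits with $\beta=0$, and $h=n^{-1/3}$. Let $f_X$ be smooth, compactly supported and zero near $x$. For large $n$ all $W_j$ vanish, so $l(\mu_n)=l(f_X(x))=0$.

**Example 2 (Theorem 2 without $nh\to\infty$).** Let $X$ be standard normal, $\phi_u(t)=(1+t^2)^{-1}$ and $h=1/n$. Then $g(y)=h^{-1}K(y/h)-h^{-3}K''(y/h)$ vanishes for $|y|>h$. Since $f_Y\le1/2$, all $W_j$ vanish with probability at least $(1-1/n)^n$. On that event $l(f_X(x))=\infty$.

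**Example 3 (Theorem 4 without (S8)).** Let $X$ be standard normal, and take

$$\phi_u(t)=\exp\{1-(1+t^2)^{1/4}\},\qquad\phi_K(t)=(1-t^2)_+^5,\qquad h=(\lambda/n)^2.$$

Here $u$ is a normal variance mixture over a tempered stable law, $\beta=1/2$, and $f_Y$ is bounded, continuous and positive. Lemma 3.5 gives (S7). The number $\lambda>0$ will be chosen small, and the constants below do not depend on it.

Put $w=n/\lambda$ and $D=w^{-5}e^w$. Rescale the edge of the band as in van Es and Uh (2004), writing $|t|=w^2-ws$ with $0\le s\le w$. Then $1-h^2t^2=(s/w)(2-s/w)$ and $w-s\le|t|^{1/2}\le w-s/2$. The first two derivatives of $(1+t^2)^{1/4}$ are $O((1+s)/w)$ and $O((1+s)^2/w^2)$. Hence

$$cDs^5e^{-s}\le\psi(t)\le CDs^5e^{-s/2},\qquad|\psi''(t)|\le CDw^{-2}(1+s)^7e^{-s/2}.$$

It follows that $B_n\ge cwD$, that $\int(w^2-|t|)\psi\le CwB_n$, and that $\int|\psi''|\le CB_n/w^2$. Therefore

$$|g(y)-B_n\cos(w^2y)|\le CwB_n|y|,\qquad|g(y)|\le CB_n/(wy)^2, \tag{4.1}$$

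the second bound by two integrations by parts.

Let $z_j=W_j-f_X(x)$, with $n$ large. By the first bound, $|g|\ge B_n/3$ on at least half of an interval $|y|\le c/w$. Thus $P(|z_1|\ge B_n/4)\ge c\lambda/n$.

Next, $\sum_{j\ge2}(x-Y_j)^{-2}\le Cn^2$ with probability at least $1/2$. To see this, exclude the event that some $|x-Y_j|<c/n$ and apply Markov's inequality to the truncated sum. By (4.1), we then have $\sum_{j\ge2}|z_j|\le M\lambda^2B_n$ for a constant $M$.

If $M\lambda^2<1/16$, the events

$$E_k=\Big\{|z_k|\ge B_n/4,\ \sum_{j\ne k}|z_j|\le M\lambda^2B_n\Big\},\qquad 1\le k\le n,$$

are disjoint, and by independence their union has probability at least $c\lambda$. On $E_k$, Lemma 3.1(a) with $\tau=\operatorname{sign}(z_k)/(2M\lambda^2B_n)$ gives

$$l(f_X(x))\ge q:=-2\log(16M\lambda^2).$$

But $P(\chi_1^2\ge q)\le e^{-q/2}=16M\lambda^2$, which is less than $c\lambda$ for small $\lambda$. So the chi-square limit fails.

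These examples do not show that the added conditions are necessary for every error law. In particular, we do not decide whether positivity can be dropped from Theorems 1 and 2 when $\beta>0$, or whether (S8) can be dropped when $\beta=1$.

## 5 Proofs of Main Results

**Proof of Lemma 3.1:** For any weights admissible in (2.1), the inequality $\log t\le t-1$ gives

$$\sum\log\{np_j(1+\tau z_j)\}\le n\sum p_j(1+\tau z_j)-n=0.$$

This proves (a).

For (b), put $a_j=Sz_j/V$, so that $|a_j|\le\varepsilon$ and $\sum a_j=\sum a_j^2=T^2$. The weights $p_j=(1-a_j)/(n-T^2)$ are admissible: they are positive, they sum to one, and $\sum(1-a_j)z_j=S-S=0$. Use (a) for a lower bound and these weights for an upper bound. Since $n\log(1-T^2/n)\le-T^2$,

$$2\sum\log(1+a_j)\ \le\ l(\theta)\ \le\ -2\sum\log(1-a_j)-2T^2.$$

For $|a|\le1/2$ we have $|\log(1+a)-a+a^2/2|\le|a|^3$. So both ends lie within $2\sum|a_j|^3\le2\varepsilon T^2$ of $T^2$. □

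**Proof of Lemma 3.2:** Rescaling the $z_j$ changes neither $T$ nor $\varepsilon$, so take $z_j=(W_j-\theta_n)/\sqrt{n\delta_n}$. By (3.1),

$$|z_j|\le\rho_n:=\frac{2B_n+|\mu_n-\theta_n|}{\sqrt{n\delta_n}}\to0,\qquad ES\to0,\qquad EV\to1.$$

Also $\operatorname{Var}S=1$ and $\operatorname{Var}V\le\rho_n^2EV\to0$. The summands are uniformly small, so Lindeberg's theorem gives $S\Longrightarrow_dN(0,1)$, while $V\to1$ in probability. Hence $T^2\Longrightarrow_d\chi_1^2$, and $\varepsilon\le\rho_n|S|/V\to0$ in probability. Now apply Lemma 3.1(b). □

**Proof of Lemma 3.3:** By Fubini's theorem and $\phi_Y=\phi_X\phi_u$, we have $\mu_n=\int K(v)f_X(x-hv)\,dv$. As $\phi_K$ and its first $r+2$ derivatives are integrable, $|K(v)|\le C(1+|v|)^{-r-2}$. Let $Q$ be the Taylor polynomial of degree $r-1$ of $y\mapsto f_X(x-y)$ at $0$. Then $\int K(v)Q(hv)\,dv=f_X(x)$, and for all $y$,

$$|f_X(x-y)-Q(y)|\le C|y|^r+f_X(x-y)\mathbf 1\{|y|>1\}.$$

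Since $f_X$ integrates to one,

$$|\mu_n-f_X(x)|\le Ch^r\int|v|^r|K(v)|\,dv+\sup_{|y|>1}h^{-1}|K(y/h)|=O(h^r).\qquad\square$$

**Proof of Lemma 3.4:** By (O2), $h^\beta/\phi_u(t/h)$ is at most $C(1+|t|^\beta)$, and it tends to $|t|^\beta/c_0$ for $t\ne0$. With (O4), this gives $B_n\le Ch^{-\beta-1}$ and, by dominated convergence,

$$h^{\beta+1}g(hz)=\frac1{2\pi}\int e^{-itz}\frac{h^\beta\phi_K(t)}{\phi_u(t/h)}\,dt\ \to\ J(z):=\frac1{2\pi c_0}\int e^{-itz}|t|^\beta\phi_K(t)\,dt.$$

Being the Fourier transform of a nonzero integrable function, $J$ is continuous and not identically zero. Fatou's lemma and the lower semicontinuity of $f_Y$ give

$$\liminf h^{2\beta+1}EW_1^2=\liminf\int\{h^{\beta+1}g(hz)\}^2f_Y(x-hz)\,dz\ge f_Y(x)\int J^2>0.$$

Finally, $\delta_n=EW_1^2-\mu_n^2$, and $\mu_n$ is bounded by Lemma 3.3. □

For the next proof we use Jensen's inequality for the half-plane (Garnett, 1981, Chapter II, Section 4). If $F$ is entire and bounded on $\{\operatorname{Im}z\ge0\}$, and $F(i)\neq0$, then

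$$\log|F(i)|\le\int\log|F|\,d\omega,\qquad d\omega(y)=\frac{dy}{\pi(1+y^2)}. \tag{5.1}$$

**Proof of Lemma 3.5:** Let $n$ be large, and put

$$b=1/h,\qquad\Lambda(t)=\exp(t^\beta/\gamma),\qquad I=\int_{b-2}^b\psi(t)\,dt.$$

We first compare $I$ with the whole mass of $\psi$. By (S2), $\phi_u\Lambda$ lies between $cb^{-|\beta_0|}$ and $Cb^{|\beta_0|}$ on $[0,b]$. By (S3), $\psi\ge0$ on $[(1-\eta)b,b]$. Integrating over $[b-1,b-\frac12]$ alone gives

$$I\ge cb^{-r-3-|\beta_0|}\Lambda(b-1).$$

In particular, $B_n\ge I/\pi$ grows faster than every power of $b$. With $k_0=r+4+2|\beta_0|$, we also get

$$\int_0^s|\psi|\le Cb^{1+|\beta_0|}\Lambda(s)\le Cb^{k_0}\frac{\Lambda(s)}{\Lambda(b-1)}\,I,\qquad0\le s\le b. \tag{5.2}$$

Taking $s=(1-\eta)b$ shows that the negative part of $\psi$ satisfies $\int\psi^-=o(I)$. Now take $s=b-2$. The ratio in (5.2) is then at most $1$, and it is at most $\exp(-cb^{\beta-1})$ if $\beta>1$. Hence $I\ge ch^kB_n$, where $k=k_0$ if $\beta\le1$ and $k=0$ if $\beta>1$.

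Next consider the entire function

$$F(z)=\frac{e^{ibz}g(z)}{B_n}=\frac1{2\pi B_n}\int_{-b}^be^{i(b-t)z}\psi(t)\,dt.$$

Because $b-t\ge0$, we have $|F|\le1$ on the closed upper half-plane. Moreover,

$$F(i)\ge\frac{e^{-2}I-\int\psi^-}{2\pi B_n}\ge ch^k.$$

Choose $\kappa>0$ so that $A=\{y:f_Y(x-y)\ge\kappa\}$ has $a:=\omega(A)>0$. This is possible for every density, and neither $\kappa$ nor $a$ depends on $n$. By (5.1), the bound $\log|F|\le0$ off $A$, and the concavity of the logarithm,

$$\log|F(i)|^2\le\int_A\log|F|^2\,d\omega\le a\log\Big(\frac1a\int_A|F|^2\,d\omega\Big).$$

On the real line $|g|=B_n|F|$, and $d\omega\le dy$. Therefore

$$EW_1^2\ge\kappa B_n^2\int_A|F|^2\,d\omega\ge\kappa aB_n^2|F(i)|^{2/a}\ge ch^mB_n^2,\qquad m=2k/a.$$

The right side tends to infinity while $\mu_n$ stays bounded, so the same bound, with a smaller $c$, holds for $\delta_n$. □

**Proof of Theorems 1 and 2:** Lemmas 3.3 and 3.4 give

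$$\frac{B_n^2}{n\delta_n}=O\Big(\frac1{nh}\Big),\qquad\frac{n\{\mu_n-f_X(x)\}^2}{\delta_n}=O(nh^{2\beta+2r+1}).$$

Apply Lemma 3.2 with $\theta_n=\mu_n$ for Theorem 1, and with $\theta_n=f_X(x)$ for Theorem 2. □

**Proof of Theorems 3 and 4:** We have $\delta_n\le B_n^2$, and $B_n$ is bounded when $h$ stays away from zero. So $\delta_n\to\infty$ forces $h\to0$, and Lemma 3.5 applies.

It gives $\delta_n\ge(ch^mB_n)B_n\ge B_n$ for large $n$. Under (S6), therefore, $B_n^2/(n\delta_n)\le\delta_n/n\to0$. Lemma 3.2 with $\theta_n=\mu_n$ proves Theorem 3.

It also gives $B_n^2/(n\delta_n)\le C/(nh^m)$. This tends to zero because $m=0$ if $\beta>1$, and by (S8) otherwise. By Lemma 3.3 and (S7), the second condition in (3.1) holds with $\theta_n=f_X(x)$. Lemma 3.2 proves Theorem 4. □

**Remark.** If $f_Y(x)>0$, then (S8) may be replaced by $nh\to\infty$, and this version needs no complex analysis. Indeed, $\int\psi^-=o(B_n)$ gives $g(0)\sim B_n$, and $|g'|\le B_n/h$ by (1.2). So $g\ge B_n/3$ on $[-h/2,h/2]$ for large $n$. Hence $\delta_n\ge chB_n^2$, and $B_n^2/(n\delta_n)=O(1/(nh))$ as in the ordinary smooth case.
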